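# Uniform damping of strictly proper negative imaginary systems by a single nonlinear controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct one causal, time-invariant nonlinear controller that stabilizes every strictly proper real-rational negative imaginary (NI) plant with $m$ inputs. The closed-loop $L_2$ gain from input disturbance and sensor noise to control and measurement is at most $10^5m$, whatever the order, resonance frequencies, damping and DC gain of the plant. For plants with $\operatorname{tr}G(0)\le g$, we prove that the best uniform gain over all causal controllers tends to $\sqrt2$ as $g\to0$. No linear time-invariant controller has a finite uniform gain, even for plants with one mode and arbitrarily small DC gain. Neither does any finite series–parallel network of hybrid integrator-gain systems and proper rational filters. Our controller has unbounded memory and a continuum of branches. It is based on a causal element that reproduces the noncausal ideal hysteretic damper, up to a remainder whose spectrum cannot concentrate on the resonances.

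## I. INTRODUCTION

Bode's relations prevent a causal linear filter from having independently chosen gain and phase [1]. The Clegg integrator [2] and the hybrid integrator-gain system (HIGS) [3] use nonlinearity to relax this restriction. Their advantage is usually expressed through a describing function, which concerns one sinusoid at a time. It is much harder to establish an advantage for arbitrary disturbances.

Negative imaginary (NI) systems [4]–[7] are a natural setting for this problem. They include flexible structures with collocated force inputs and position outputs, whose resonances may be numerous, undamped and poorly known. Shi, Nikooienejad, Petersen and Moheimani [8] established that a HIGS is a nonlinear NI system and used it to stabilize linear NI plants. Later work treats multivariable and cascaded HIGS [9], integral resonant controllers [10] and digital implementations [11]. The theorems in these papers concern stability. Damping is assessed on particular plants, by describing functions, simulations or experiments.

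Robust stabilization of the NI class does not require nonlinearity. A stable real-rational controller stabilizes all strictly proper NI plants exactly when it is strictly NI with a negative definite DC gain [12]. The remaining question is whether nonlinearity can guarantee *damping* that linear control cannot. For positive real plants, the feedback $u=-y$ gives a closed-loop gain of at most $\sqrt2$ throughout the class. Its counterpart for NI plants has the frequency response $-j\operatorname{sgn}\omega$. This is the Hilbert transform, or ideal hysteretic damper, and it is not causal [13]. Nonlinear elements that imitate its energy loss on single sinusoids have long been known [14]. The Hilbert transform has also been used to define phase and NI properties of nonlinear systems [15], [16].

For one known linear time-invariant (LTI) plant, nonlinear control cannot improve the optimal $L_2$ gain [17]. For uncertain plants it can, and minimax adaptive control provides gain bounds for finite model sets and for certain families of fixed state dimension [18]–[20]. The NI class has neither bounded order nor a bounded frequency range. To our knowledge, no controller with a uniform gain over this class was known.

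We construct such a controller. The results, for strictly proper real-rational NI plants, are as follows.

1. For each number of inputs $m$, one explicit controller gives every plant a closed-loop gain of at most $10^5m$ (Theorem 7).
2. For plants with $\operatorname{tr}G(0)\le g$, the optimal uniform gain is $\sqrt2+O(g^{1/3}\ln(1/g))$ as $g\to0$, uniformly in $m$ (Theorem 9). The value $\sqrt2$ cannot be improved even for one known undamped mode.
3. For every $g>0$, the corresponding uniform gain is infinite for LTI controllers and for finite series–parallel HIGS networks, already when $m=1$ (Theorem 10).

The controller is an idealization with unbounded memory and a continuum of branches. Closed-loop solutions exist globally and all of them satisfy the bounds. We prove uniqueness only for a version with a frequency cutoff.

The construction has two parts. A nonlinear predictor acts as a time advance whose error has a spread spectrum for every input. A bank of filters then converts these advances into a Hilbert transform. The predictor uses the potential argument of the $p$-norm algorithms in online learning [21], [22], applied here to the Fourier transform of the error. The filter bank follows Calderón's reproducing formula [23], and the stability proof uses the homotopy argument of [24].

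Section II fixes the setting. Section III constructs the controller and proves the upper and lower bounds. Section IV treats a beam with infinitely many modes, and Section V gives conclusions.

**Notation.** Signals are real and are extended by zero to $t<0$ unless defined there. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L_2$ norm of a signal or the spectral norm of a matrix. The norm of $L_2[0,T]$ is $\|\cdot\|_T$, and $L_{2e}$ consists of the signals for which it is finite for all $T$. The Fourier transform is $\hat f(\omega)=\int f(t)\mathrm e^{-j\omega t}dt$. A transfer function also denotes its causal operator with zero initial state.

## II. PRELIMINARIES

### A. Hybrid Integrator-Gain Systems

A HIGS with a Lipschitz input $e_h$, output $x_h$ and parameters $k_h>0$, $\omega_h\ge0$ satisfies $x_h(0)=0$, $e_hx_h\ge x_h^2/k_h$ and

$$
\begin{cases}
x_h=k_he_h, & \text{if } x_h=k_he_h \text{ and } \omega_he_h^2>k_he_h\dot e_h,\\
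\dot x_h=\omega_he_h, & \text{otherwise;}
\end{cases}\tag{1}
$$

see [3], [8]. The sector condition and the two modes give

$$
|x_h|\le k_h|e_h|,\qquad \frac{d}{dt}|x_h|\le\omega_h|e_h|\quad\text{a.e.}\tag{2}
$$

A *HIGS network* is a scalar controller formed from finitely many HIGS and proper real-rational filters by series and parallel connections.

### B. Negative Imaginary Systems

A square matrix $X$ is *accretive* if $X+X^*\ge0$. In that case, $S=(I+X)^{-1}$ and $Q=X(I+X)^{-1}$ satisfy

$$
SS^*+QQ^*\le I,\qquad Q^*Q\le\tfrac12(Q+Q^*).\tag{3}
$$

Both inequalities reduce to $X+X^*\ge0$ after clearing the inverses. A real-rational matrix is *positive real* (PR) if it is analytic and accretive in $\Re s>0$.

**Definition 1.** The class $\mathcal N_m$ consists of the strictly proper real-rational $m\times m$ matrices $G$ for which $F(s)=sG(s)$ is PR. For $g>0$, the subclass $\mathcal N_m(g)$ consists of those with no pole at the origin and $\operatorname{tr}G(0)\le g$.

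For strictly proper plants, this is the usual NI property [6], [7]. Undamped modes and free-body motion are allowed in $\mathcal N_m$, and $G$ need not be symmetric.

### C. Closed-Loop Gain

A *controller* is a causal map $\mathcal C:L_{2e}\to L_{2e}$. We consider the positive feedback loop

$$
y=G(u+d)+n,\qquad u=\mathcal Cy,\tag{4}
$$

with disturbance $d\in L_{2e}$ and noise $n\in L_{2e}$. The loop is *solvable* if, for all $d$ and $n$, it has a solution in $L_{2e}$ and every solution on a finite interval $[0,T]$ extends to $[0,\infty)$.

**Definition 2.** The gain $\gamma(G,\mathcal C)$ is the least $\gamma$ such that

$$
\|(u,y)\|_T\le\gamma\|(d,n)\|_T\tag{5}
$$

for all inputs, all solutions and all $T$. It is infinite if there is no such $\gamma$ or the loop is not solvable.

This gain also measures robustness [25]. Suppose that actuator and sensor errors add to $(d,n)$ a term of norm at most $\epsilon\|(u,y)\|_T$, with $\epsilon\gamma<1$. Then (5) holds with $\gamma/(1-\epsilon\gamma)$, even if the errors destroy the NI property.

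**Lemma 1.** *Let $G$ be a causal convolution with a continuous impulse response. Suppose that $\mathcal C$ is continuous on each $L_2[0,T]$ and that $\|\mathcal Cy\|_T\le c\|y\|_T$ for all $y$ and $T$. Then (4) is solvable.*

*Proof.* Choose $h>0$ so that $c$ times the integral of the norm of the impulse response over $[0,h]$ is at most $1/2$. Take a solution on $[0,T]$, where $T=0$ is allowed. Consider the closed affine set of $y\in L_2[0,T+h]$ that agree with it on $[0,T]$.

The map $y\mapsto G(\mathcal Cy+d)+n$ preserves this set by causality. It is continuous and compact, since $G$ is Hilbert–Schmidt on a finite interval. The image of $y$ has norm at most $M+\frac12\|y\|_{T+h}$, where $M\ge\|y\|_T$ depends only on the given solution and inputs. Schauder's theorem gives a fixed point in the ball of radius $2M$. Since $h$ is independent of $T$, iteration gives a global solution. ∎

## III. MAIN RESULTS

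### A. A Predictor Whose Error Has a Spread Spectrum

Fix an even integer $q\ge4$. For a $\mathbb C^m$-valued function on the circle, put

$$
\|E\|_{(q)}=\Big(\frac1{2\pi}\int_0^{2\pi}|E(\theta)|^q\,d\theta\Big)^{1/q}.
$$

Given $x_0,x_1,\ldots\in\mathbb R^m$, define predictions $p_k$ and errors $e_k$ by $E_{-1}=0$ and

$$
\begin{aligned}
p_k&=\frac{\|E_{k-1}\|_{(q)}^{2-q}}{2\pi(q-1)}\;\Re\int_0^{2\pi}|E_{k-1}|^{q-2}E_{k-1}\,\mathrm e^{jk\theta}\,d\theta,\\
e_k&=x_k-p_k,\qquad E_k=E_{k-1}+e_k\mathrm e^{-jk\theta}.
\end{aligned}\tag{6}
$$

We set $p_k=0$ when $E_{k-1}=0$. Note that $p_k$ depends only on $x_0,\ldots,x_{k-1}$.

**Lemma 2.** *Each $p_k$ is a globally Lipschitz function of $(x_0,\ldots,x_{k-1})$, and*

$$
\frac{\|E_k\|_{(q)}^2}{q-1}+\sum_{i=0}^k|p_i|^2\le\sum_{i=0}^k|x_i|^2.\tag{7}
$$

*Proof.* As a function of $(e_0,\ldots,e_{k-1})$, the vector $p_k$ is homogeneous of degree one and smooth away from zero. It is therefore globally Lipschitz. The first assertion follows by induction.

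For trigonometric polynomials $E$ and $V$, let $\phi(a)=\|E+aV\|_{(q)}^2$, $a\in\mathbb R$. Suppose that $E+aV$ is never the zero polynomial. Since $t\mapsto t^{2/q}$ is concave, differentiation and Hölder's inequality give

$$
\phi''(a)\le 2(q-1)\|E+aV\|_{(q)}^{2-q}\,\frac1{2\pi}\int_0^{2\pi}|E+aV|^{q-2}|V|^2d\theta\le2(q-1)\|V\|_{(q)}^2 .
$$

If $E+a_0V=0$, then $\phi(a)=(a-a_0)^2\|V\|_{(q)}^2$ and the final bound still holds. Hence

$$
\phi(1)\le\phi(0)+\phi'(0)+(q-1)\|V\|_{(q)}^2.\tag{8}
$$

Take $E=E_{k-1}$ and $V=e_k\mathrm e^{-jk\theta}$. By (6), $\phi'(0)=2(q-1)p_k^Te_k$. Thus

$$
\|E_k\|_{(q)}^2-\|E_{k-1}\|_{(q)}^2\le(q-1)\big(2p_k^Te_k+|e_k|^2\big)=(q-1)\big(|x_k|^2-|p_k|^2\big).
$$

Summation proves (7). ∎

We now pass to continuous time. Let $\tau>0$ and $x\in L_{2e}$. For each $t_0\in[0,\tau)$, apply (6) to the sequence $x_k=x(t_0+k\tau)$, and put

$$
(\mathcal P_\tau x)(t_0+k\tau)=p_{k+1},\qquad e(t_0+k\tau)=e_k .
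$$

Since $p_0=0$, we have, for almost every $t\in\mathbb R$,

$$
(\mathcal P_\tau x)(t)=x(t+\tau)-e(t+\tau).\tag{9}
$$

**Lemma 3.** *The operator $\mathcal P_\tau$ is causal and time-invariant. It is Lipschitz on $L_2[0,T]$, with a constant depending only on $m$, $q$ and an upper bound for $T/\tau$. If $x\in L_2$, then $\|\mathcal P_\tau x\|\le\|x\|$, and every integrable $w:\mathbb R\to[0,1]$ satisfies*

$$
\frac1{2\pi}\int_{\mathbb R}w|\hat e|^2d\omega\le(q-1)\Big(\frac{\tau}{2\pi}\int_{\mathbb R}w\,d\omega\Big)^{1-2/q}\|x\|^2.\tag{10}
$$

*Proof.* The value $(\mathcal P_\tau x)(t)$ depends only on $x(t),x(t-\tau),\ldots$. Prefixing zeros to the sequence in (6) only shifts the predictions. This proves causality and time invariance. The Lipschitz and gain bounds follow from Lemma 2 by integration over $t_0$.

For almost every $t_0$, the error sequence is square summable. Let $E^{t_0}$ be its Fourier series. By (7) and Fatou's lemma,

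$$
\|E^{t_0}\|_{(q)}^2\le(q-1)\sum_k|x(t_0+k\tau)|^2 .
$$

For any bounded measurable $\tilde w$ of period $2\pi/\tau$,

$$
\frac1{2\pi}\int_{\mathbb R}\tilde w|\hat e|^2d\omega=\int_0^\tau\frac1{2\pi}\int_0^{2\pi}\tilde w(\theta/\tau)|E^{t_0}(\theta)|^2d\theta\,dt_0 .
$$

Indeed, both sides integrate $\tilde w$ against a finite measure on the circle. For $\tilde w=\mathrm e^{jl\tau\omega}$, $l\in\mathbb Z$, both equal $\int e(t)^Te(t+l\tau)dt$, so the measures agree.

Choose $\tilde w(\omega)=\min\{1,\sum_l w(\omega+2\pi l/\tau)\}\ge w(\omega)$. The mean of $\tilde w^{q/(q-2)}$ over a period is at most $\frac\tau{2\pi}\int w$. Hölder's inequality in $\theta$ now gives (10). ∎

### B. A Causal Counterpart of the Hysteretic Damper

Fix an integer $N\ge1$, let $L=2\pi N$, and put

$$
\Psi(s)=\frac{1-\mathrm e^{-Ls}}{s^2+1},\qquad \psi(\nu)=|\Psi(j\nu)|^2=\frac{4\sin^2(\pi N\nu)}{(1-\nu^2)^2}.\tag{11}
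$$

The filters $\Psi(s)$ and $s\Psi(s)$ have the finite impulse responses $\sin t$ and $\cos t$, $0\le t\le L$. Define the finite constants

$$
\alpha=\int_0^\infty\frac{\psi(\nu)}{\nu}d\nu,\qquad\beta=\int_0^\infty\nu\psi(\nu)d\nu,\qquad Z=\frac{\alpha+\beta}2,\qquad\rho=\frac{\pi^2N}{Z}.
$$

Our damping element is

$$
\mathcal Ky=\frac1Z\int_0^\infty\Psi(s/\lambda)\,\mathcal P_{L/\lambda}\,x_\lambda\,\frac{d\lambda}\lambda,\qquad x_\lambda=\frac s\lambda\Psi(s/\lambda)\,y .\tag{12}
$$

In each branch, the predictor compensates the combined delay of the two filters.

Plancherel's theorem gives $\int_0^\infty\psi=\pi^2N$. Therefore

$$
Z-\pi^2N=\int_0^\infty\frac{(1-\nu)^2}{2\nu}\psi(\nu)d\nu=2\int_0^\infty\frac{\sin^2(\pi N\nu)}{\nu(1+\nu)^2}d\nu .
$$

Split the last integral at $1/(\pi N)$. The two parts are at most $\frac12$ and $\ln(1+\pi N)-\frac12$. Hence

$$
\Big(1+\frac{2\ln(1+\pi N)}{\pi^2N}\Big)^{-1}\le\rho\le1.\tag{13}
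$$

**Theorem 4.** *The operator $\mathcal K$ is well defined, causal, time-invariant and continuous on each $L_2[0,T]$. It satisfies $\|\mathcal Ky\|_T\le\|y\|_T$. For $y\in L_2$, define $r\in L_2(\mathbb R)$ by*

$$
\widehat{\mathcal Ky}(\omega)=-j\rho\operatorname{sgn}(\omega)\,\hat y(\omega)+\hat r(\omega).\tag{14}
$$

*Let $w:\mathbb R\to[0,1]$ be even and measurable, with*

$$
\int_0^Ww\,d\omega\le\delta W\quad\text{for all }W>0.\tag{15}
$$

*Then*

$$
\frac1{2\pi}\int_{\mathbb R}w|\hat r|^2d\omega\le4(q-1)(\pi N\delta)^{1-2/q}\|y\|^2.\tag{16}
$$

*Proof.* Let $y\in L_2$. The integrand in (12) is jointly measurable, because $x_\lambda(t)$ is continuous in $(\lambda,t)$ and each $p_k$ is continuous. Plancherel's theorem and the Cauchy–Schwarz inequality give

$$
\int_0^\infty\|x_\lambda\|^2\frac{d\lambda}\lambda=\beta\|y\|^2,\qquad
\Big\|\int_J\Psi(s/\lambda)f_\lambda\frac{d\lambda}\lambda\Big\|^2\le\alpha\int_J\|f_\lambda\|^2\frac{d\lambda}\lambda\tag{17}
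$$

for any measurable family $f_\lambda$ and measurable $J\subset(0,\infty)$. By Lemma 3, the integrals in (12) over compact intervals therefore converge in $L_2$, and

$$
\|\mathcal Ky\|\le\frac{\sqrt{\alpha\beta}}Z\|y\|\le\|y\| .
$$

The limit is causal and time-invariant. Causality extends it to $L_{2e}$ and gives the truncated gain bound.

To prove continuity, let $y'\to y$ in $L_2[0,T]$, with both signals extended by zero. The branches in a compact interval $J\subset(0,\infty)$ define a Lipschitz map on $L_2[0,T]$, by Lemma 3. By (17), the other branches contribute to $\mathcal Ky'$ a signal of norm at most

$$
\frac{\sqrt\alpha}{Z}\Big(\int_{J^c}\|x_\lambda\|^2\frac{d\lambda}\lambda\Big)^{1/2}+\|y'-y\| .
$$

The first term is arbitrarily small for large $J$. This proves continuity.

Next, put $\nu=\omega/\lambda$, and let $e_\lambda$ be the prediction error in branch $\lambda$. From (11), $\mathrm e^{jL\nu}\Psi(j\nu)^2=-\psi(\nu)$. By (9), the Fourier transform of the branch output is

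$$
-j\nu\psi(\nu)\hat y(\omega)-\mathrm e^{jL\nu}\Psi(j\nu)\hat e_\lambda(\omega).
$$

Integrating the first term against $d\lambda/(Z\lambda)$ gives $-j\rho\operatorname{sgn}(\omega)\hat y$. The second term therefore integrates to $\hat r$. Since $\int_0^\infty(1+\nu^2)\psi(\nu)\,d\nu/\nu=2Z$, the Cauchy–Schwarz inequality gives

$$
|\hat r(\omega)|^2\le\frac2Z\int_0^\infty\frac{|\hat e_\lambda(\omega)|^2}{1+\omega^2/\lambda^2}\,\frac{d\lambda}\lambda .
$$

The function $(1+\omega^2/\lambda^2)^{-1}$ is a positive mixture of indicators of intervals $[-W,W]$. Hence (15) implies

$$
\int_{\mathbb R}\frac{w(\omega)}{1+\omega^2/\lambda^2}\,d\omega\le\pi\delta\lambda .
$$

Apply (10) with this weight and $\tau=2\pi N/\lambda$, and then use (17). The left side of (16) is at most $(2\beta/Z)(q-1)(\pi N\delta)^{1-2/q}\|y\|^2$. Since $\beta\le2Z$, (16) follows. ∎

The element $\mathcal K$ does not depend on $w$. Thus (16) controls the remainder on every set of frequencies of small density in the sense of (15), however many components the set has.

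### C. Gain of the Closed-Loop Interconnection

We first show that the resonances of an NI plant occupy a set of this kind. The estimate is related to the weak-type inequality of Boole and Loomis [26].

**Lemma 5.** *Let $G\in\mathcal N_m(g)$. For almost every $\omega$, put $X(\omega)=j\operatorname{sgn}(\omega)G(j\omega)$ and $Q=X(I+X)^{-1}$. Then $w=\|Q\|^2$ is even, takes values in $[0,1]$, and satisfies (15) with $\delta=\pi g/\ln2$.*

*Proof.* Let $F=sG$. The matrix $X=F(j\omega)/|\omega|$ is accretive, and $X(-\omega)=\overline{X(\omega)}$. Together with (3), this gives the first two assertions.

For $\sigma>0$, let $R_\sigma=F(\sigma I+F)^{-1}$. By (3), $R_\sigma$ is PR and has norm at most one in $\Re s>0$. Thus $f=\operatorname{tr}R_\sigma$ is a bounded scalar PR function, with $f(0)=0$ and $f'(0)\le g/\sigma$. The Schwarz–Pick inequality gives $|f'(t)|\le f(t)/t$ for $t>0$. Hence $f(t)/t$ is nonincreasing, and $f(\sigma)\le g$.

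For $\omega\ge\sigma$, we have

$$
Q(\omega)=\big(\sigma I+F(j\omega)\big)\big(\omega I+F(j\omega)\big)^{-1}R_\sigma(j\omega).
$$

Accretivity gives $|(\sigma I+F)z|\le|(\omega I+F)z|$ for all $z$. Using (3) again, we obtain $w(\omega)\le\|R_\sigma(j\omega)\|^2\le\Re f(j\omega)$. The Poisson formula now yields

$$
g\ge f(\sigma)\ge\frac2\pi\int_\sigma^\infty\frac{\sigma\,w(\omega)}{\sigma^2+\omega^2}\,d\omega .
$$

Integrate over $0<\sigma<W$ and retain only $\omega<W$. Since $\int_0^\omega\sigma(\sigma^2+\omega^2)^{-1}d\sigma=\frac12\ln2$, we obtain $gW\ge\frac{\ln2}\pi\int_0^Ww$. ∎

**Theorem 6.** *Suppose that*

$$
\eta:=2\sqrt{q-1}\,(15Ng)^{1/2-1/q}<\rho .\tag{18}
$$

*Then, for every $m$ and every $G\in\mathcal N_m(g)$, the loop (4) with $\mathcal C=\mathcal K$ is solvable, and every solution satisfies*

$$
\|y\|_T\le\frac{\|(d,n)\|_T}{\rho-\eta}\quad\text{for all }T.\tag{19}
$$

*In particular, $\gamma(G,\mathcal K)\le\sqrt2/(\rho-\eta)$.*

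*Proof.* Solvability follows from Lemma 1 and Theorem 4. The last assertion follows from (19), since $\|u\|_T\le\|y\|_T$. Put $c=1/(\rho-\eta)\ge1$. We prove (19) in three steps.

***Step 1: square-integrable solutions.*** Suppose that $G$ is stable and that $d,n,y\in L_2$. Let $X=j\rho\operatorname{sgn}(\omega)G(j\omega)$, with $S$ and $Q$ as in (3). Substituting (14) into (4) gives

$$
\hat y=S\hat n+\frac{Q\hat d+Q\hat r}{j\rho\operatorname{sgn}\omega}.\tag{20}
$$

Apply Lemma 5 to $\rho G\in\mathcal N_m(g)$, and then apply (16). Since $\pi^2/\ln2<15$, we obtain $\frac1{2\pi}\int|Q\hat r|^2\le\eta^2\|y\|^2$. By (3), the block row $[S\ \ Q]$ is a contraction. Hence $\rho\|y\|\le\|(d,n)\|+\eta\|y\|$, that is, $\|y\|\le c\|(d,n)\|$.

***Step 2: stable plants.*** Let $G$ be stable and consider the plants $aG$, $0\le a\le1$. For $a=0$, we have $y=n$, so (19) holds. Suppose that it holds for $aG$, and let $a'\in[0,1]$ satisfy $c|a'-a|\,\|G\|_\infty\le\frac12$. A solution for $a'G$ is a solution for $aG$ with noise $n+(a'-a)G(u+d)$. Therefore

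$$
\|y\|_T\le c\|(d,n)\|_T+\tfrac12\big(\|y\|_T+\|d\|_T\big).
$$

It follows that every solution for $a'G$ with inputs in $L_2$ belongs to $L_2$.

Now take any solution for $a'G$ and any $T$. Set the inputs to zero after $T$, and continue the solution from $[0,T]$ by solvability. Step 1 applies to this continuation and gives (19) for $a'G$. Finitely many such increments reach $a=1$.

***Step 3: poles on the imaginary axis.*** Let $F=sG$ and $G_\epsilon=G(I+\epsilon F)^{-1}$, $\epsilon>0$. By (3), $sG_\epsilon$ is PR and bounded by $1/\epsilon$ in $\Re s>0$. Also $G_\epsilon(0)=G(0)$. Hence $G_\epsilon$ is a stable member of $\mathcal N_m(g)$.

On $\Re s\ge1$, we have $\|G-G_\epsilon\|\le\epsilon\|F\|\|G\|\to0$ uniformly. Thus $G_\epsilon\to G$ in operator norm on each $L_2[0,T]$. A solution for $G$ is a solution for $G_\epsilon$ with noise $n+(G-G_\epsilon)(u+d)$. Apply Step 2 and let $\epsilon\to0$. ∎

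**Remark 1.** Omitting $r$ from (20) amounts to a describing function calculation with the constant $-j\rho$. Step 1 shows that, for stable $G$, this calculation predicts $y$ with relative error at most $\eta/\rho$ for every finite-energy input.

Adding a unit spring removes the restriction on the DC gain.

**Theorem 7.** *Let $N=1$, $q=8$ and $\kappa=10^{-4}/m$. The controller*

$$
\mathcal Cy=-y+\kappa\,\mathcal Ky\tag{21}
$$

*satisfies $\gamma(G,\mathcal C)\le10^5m$ for every $G\in\mathcal N_m$.*

*Proof.* The loop is solvable by Lemma 1. Let $F=sG$ and $G_1=(I+G)^{-1}G$. In $\Re s>0$, the matrix $I+G=(sI+F)/s$ is invertible. For $v=(I+G)z$, we have

$$
\Re\big(v^*sG_1v\big)=\Re(z^*Fz)+|Fz|^2\,\Re(1/\bar s)\ge0 .
$$

Hence $G_1\in\mathcal N_m$. For real $\sigma>0$, $G(\sigma)$ is accretive, so (3) gives $\|G_1(\sigma)\|\le1$. Therefore $G_1$ has no pole at the origin, $\operatorname{tr}G_1(0)\le m$, and $\kappa G_1\in\mathcal N_m(10^{-4})$.

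Equations (4) and (21) can be rewritten as

$$
y=\kappa G_1\Big(\mathcal Ky+\frac{d-n}\kappa\Big)+n .
$$

For $g=10^{-4}$, (13) and (18) give $\rho>0.775$ and $\eta<0.465$. Theorem 6 and $\|u\|_T\le(1+\kappa)\|y\|_T$ then give

$$
\gamma(G,\mathcal C)\le\frac{\sqrt{1+(1+\kappa)^2}\,\sqrt{2+\kappa^2}}{0.31\,\kappa}<10^5m .\qquad∎
$$

**Corollary 8.** *In the setting of Theorem 6 or 7, let $(A,B,C)$ be a minimal realization of $G$ with state $x$, and let the controller start at rest. For every $x(0)$ and all $d,n\in L_2$, every solution satisfies $x(t)\to0$ and $\sup_t|x(t)|\le c_G(|x(0)|+\|(d,n)\|)$. Here $c_G$ depends only on the realization and the controller.*

*Proof.* Choose $K_0$ and $L_0$ so that $A+BK_0$ and $A+L_0C$ are Hurwitz. Let $x_f(t)=\mathrm e^{(A+BK_0)t}x(0)$. Then $x-x_f$ starts at zero, and $(u,y)$ solves (4) with inputs $(d-K_0x_f,\ n+Cx_f)$. Thus $\|(u,y)\|$ is at most a constant times $|x(0)|+\|(d,n)\|$. Both assertions now follow from

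$$
\dot x=(A+L_0C)x+B(u+d)-L_0(y-n).\qquad∎
$$

**Remark 2.** Suppose that (12) is restricted to $\lambda\le\Lambda$. By Lemma 3 and (17), the element is then Lipschitz on each $L_2[0,T]$, so solutions are unique by contraction on short intervals. In (14), $\rho$ becomes $\rho_\Lambda(\omega)=Z^{-1}\int_{|\omega|/\Lambda}^\infty\psi$, and (16) is unchanged. Treating the difference as an additional remainder proves Theorem 6 with $\eta$ replaced by

$$
\eta+\sup_\omega\big(\rho-\rho_\Lambda(\omega)\big)\min\{1,\|G(j\omega)\|\}.
$$

Here we use that neither $aG$ nor $G_\epsilon$ exceeds $G$ in norm on the imaginary axis. For each fixed plant, the added term tends to zero as $\Lambda\to\infty$.

### D. Optimality and the Limits of LTI and HIGS Control

Let

$$
\Gamma_m(g)=\inf_{\mathcal C}\ \sup_{G\in\mathcal N_m(g)}\gamma(G,\mathcal C),
$$

where the infimum is over all causal controllers. The lower bound in the next theorem is a time-domain form of the Hankel norm bound of Glover and McFarlane [27]. We include a proof that covers nonlinear controllers.

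**Theorem 9.** *There is an absolute constant $c_0$ such that, for all sufficiently small $g>0$ and all $m$,*

$$
\sqrt2\le\Gamma_m(g)\le\sqrt2+c_0\,g^{1/3}\ln(1/g).
$$

*The lower bound holds for every $g>0$, even for a controller designed for the single plant $\operatorname{diag}\big(g/(s^2+1),0,\ldots,0\big)$.*

*Proof.* Take $N=\lceil g^{-1/3}\rceil$, and let $q$ be the least even integer with $q\ge\max\{4,\ln(1/g)\}$. Then $(15Ng)^{-1/q}\le\mathrm e$. Hence $\eta=O(g^{1/3}\sqrt{\ln(1/g)})$, and (13) gives $1-\rho=O(g^{1/3}\ln(1/g))$. Theorem 6 gives the upper bound.

For the lower bound, suppose that $\mathcal C$ achieves a finite gain $\gamma$ for the stated plant. Zero inputs in (5) show that $\mathcal C0=0$. We use inputs in the first channel only.

Call $z$ *admissible* if $z,\dot z,\ddot z\in L_2[0,\infty)$, $z(0)=1$ and $\dot z(0)=0$. Let $\mathcal Wz=((\ddot z+z)/g,\ z)$ be the corresponding input-output pair of the plant. The norm $\|\mathcal Wz\|$ is equivalent to the second-order Sobolev norm. It therefore has a minimizer $z_*$ among admissible functions. With $J=\|\mathcal Wz_*\|^2>0$, every admissible $z$ satisfies $\langle\mathcal Wz,\mathcal Wz_*\rangle=J$.

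Given $\epsilon>0$, choose $T$ and an admissible $z_1$ that vanishes on $[T,\infty)$ and has $\|\mathcal Wz_1\|^2\le J+\epsilon$. On $[0,T]$, set $(d,-n)(t)=(\mathcal Wz_1)(T-t)$. Then $u=y=0$ is a solution on $[0,T]$, and the plant reaches position one with zero velocity.

For $t>0$, set $(-d,n)(T+t)=(\mathcal Wz_*)(t)$ and continue the solution. By (5), the plant output after time $T$ is an admissible function $z$. The first channel of $(u,y)(T+\cdot)$ equals $\mathcal Wz+\mathcal Wz_*$, whose squared norm is at least $4J$. The total input energy is at most $2J+\epsilon$. Letting $\epsilon\to0$ gives $\gamma^2\ge2$. ∎

Finally, consider the single-mode plants

$$
G(s)=\frac{a\,\omega_0^2}{s^2+2\zeta\omega_0s+\omega_0^2},\qquad0<a\le g,\quad0\le\zeta\le1,\quad\omega_0>0.\tag{22}
$$

They all belong to $\mathcal N_1(g)$. Part (a) below combines Bode's classical contour integral [1] with test plants of the kind used in [12].

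**Theorem 10.** *Let $g>0$.*

*(a) If an LTI controller satisfies $\gamma(G,\mathcal C)\le\gamma$ for all plants (22) with $\omega_1<\omega_0<\omega_2$, where $0<\omega_1<\omega_2$, then*

$$
\gamma^2\ge\frac1\pi\ln\frac{\omega_2}{\omega_1}.
$$

*(b) For any HIGS network and any $T>0$, the ratio $\|y\|_T/\|d\|_T$ is unbounded over the undamped plants (22) and the solutions of (4) with $n=0$.*

*Thus no controller of either kind has a finite uniform gain on $\mathcal N_1(g)$.*

*Proof.* (a) For any $y$, the pair $(\mathcal Cy,y)$ solves (4) with $d=0$ and $n=y-G\mathcal Cy$. Letting $a\to0$ gives $\|\mathcal Cy\|_T\le\gamma\|y\|_T$. Hence $\mathcal C$ has a transfer function $K\in H_\infty$ with $\|K\|_\infty\le\gamma$.

For $\zeta>0$ and $v\in L_2$, take $y=Gv$, $d=(1-KG)v$ and $n=0$. Then (5) gives $\|Gv\|\le\gamma\|(1-KG)v\|$. Since $v$ is arbitrary,

$$
|G(j\omega)^{-1}-K(j\omega)|\ge1/\gamma\quad\text{a.e.}
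$$

By using a countable dense set of parameters and continuity, we can take the exceptional set to be independent of the plant. For $\omega_1<\omega<\omega_2$, the values

$$
G(j\omega)^{-1}=\frac{1-\omega^2/\omega_0^2+2j\zeta\omega/\omega_0}{a}
$$

fill the open upper half-plane, as is seen by taking $a$ small. Therefore $\Im K(j\omega)\le-1/\gamma$ for almost every such $\omega$.

Apply Cauchy's theorem to $K(s)/s$ on the right half of the annulus $\omega_1<|s|<\omega_2$. Each arc contributes at most $\pi\|K\|_\infty$ in modulus. Hence

$$
\frac1\gamma\ln\frac{\omega_2}{\omega_1}\le\Big|\int_{\omega_1}^{\omega_2}\Im K(j\omega)\frac{d\omega}\omega\Big|\le\pi\|K\|_\infty\le\pi\gamma .
$$

(b) Apply $y(t)=t^2\sin\omega t$ to the network and let $\omega\to\infty$. We claim that each signal in the network equals $by+o(1)$ uniformly on $[0,T]$, for some real $b$ independent of $\omega$.

Sums preserve this form. So do proper rational filters, because integration by parts shows that a strictly proper filter maps $y$ to $O(1/\omega)$. If the input of a HIGS has this form, the first inequality in (2) makes its output $o(1)$ at the times $i\pi/\omega$, uniformly in $i$. By the second inequality, its magnitude increases by at most $O(1/\omega)$ between these times. The output thus has the claimed form with $b=0$. Induction over the network proves the claim.

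In particular, $u=by+o(1)$. Choose $a\in(0,g]$ with $ab<1$, and take $\zeta=0$ and $\omega_0^2=\omega^2/(1-ab)$. Since $y(0)=\dot y(0)=0$, the plant produces $y$ from the input

$$
v=\frac{y+\ddot y/\omega_0^2}{a}=by+O(1/\omega).
$$

Thus $(u,y)$ solves (4) with $n=0$ and $d=v-u=o(1)$, while $\|y\|_T^2\to T^5/10$. ∎

## IV. ILLUSTRATIVE EXAMPLE: A FLEXIBLE BEAM

Because the bounds do not depend on the plant order, they pass to limits of modal models. Consider an undamped, simply supported Euler–Bernoulli beam of length $\ell$, bending stiffness $EI$ and mass per unit length $\mu$. A force is applied, and the displacement is measured, at the point $\xi\ell$ with $0<\xi<1$. Then

$$
G(s)=\frac2{\mu\ell}\sum_{i=1}^\infty\frac{\sin^2(i\pi\xi)}{s^2+\omega_i^2},\qquad\omega_i=\Big(\frac{i\pi}\ell\Big)^2\sqrt{\frac{EI}\mu},
$$

and $G(0)\le\ell^3/(45EI)$.

Since $\sum1/\omega_i<\infty$, the impulse responses of the partial sums converge uniformly. Lemma 1 therefore applies, and the limiting argument in Step 3 extends Theorem 6 to this plant. Suppose that (18) holds, and let $u=k\mathcal Ky$ with $0<k\le45gEI/\ell^3$. Then every solution satisfies

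$$
\|y\|_T\le\frac1{\rho-\eta}\Big(\frac{\|d\|_T^2}{k^2}+\|n\|_T^2\Big)^{1/2}.
$$

The factor $1/(\rho-\eta)$ is below $3.3$ for $(N,q,g)=(1,8,10^{-4})$, and below $1.16$ for $(N,q,g)=(10,12,10^{-7})$. The design uses only a lower bound on $EI/\ell^3$. It requires neither the mass nor the actuator position, and it covers all modes at once.

No proper real-rational controller $K$ gives a finite gain for even one such beam. Indeed, $G(j\omega)^{-1}$ is real and takes every real value between consecutive zeros of $G$. Hence there are arbitrarily high frequencies at which it equals $\Re K(j\omega)$. At these frequencies, the response from $d$ to $y$ has magnitude $1/|\Im K(j\omega)|$, which tends to infinity.

## V. CONCLUSION

For each number of inputs, one causal nonlinear controller gives a uniform closed-loop $L_2$ gain over all strictly proper real-rational NI plants. LTI controllers and finite series–parallel HIGS networks cannot do this. As the bound on the DC gain tends to zero, the optimal uniform gain tends to $\sqrt2$, which is also the limit for one known undamped mode.

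The numerical constants are conservative, and we do not claim that the controller is NI in the dissipative sense of [8]. We have not determined the optimal dependence on $m$ in Theorem 7, or whether solutions are unique without a frequency cutoff. A further question is how much memory is needed for a prescribed frequency band and a prescribed number of modes.

## REFERENCES

[1] H. W. Bode, *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[2] J. C. Clegg, "A nonlinear integrator for servomechanisms," *Trans. AIEE, Part II*, vol. 77, no. 1, pp. 41–42, 1958.

[3] D. Deenen, M. Heertjes, W. Heemels, and H. Nijmeijer, "Hybrid integrator design for enhanced tracking in motion control," in *Proc. American Control Conference*, pp. 2863–2868, 2017.

[4] A. Lanzon and I. R. Petersen, "Stability robustness of a feedback interconnection of systems with negative imaginary frequency response," *IEEE Trans. Automatic Control*, vol. 53, no. 4, pp. 1042–1046, 2008.

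[5] I. R. Petersen and A. Lanzon, "Feedback control of negative-imaginary systems," *IEEE Control Systems Magazine*, vol. 30, no. 5, pp. 54–72, 2010.

[6] J. Xiong, I. R. Petersen, and A. Lanzon, "A negative imaginary lemma and the stability of interconnections of linear negative imaginary systems," *IEEE Trans. Automatic Control*, vol. 55, no. 10, pp. 2342–2347, 2010.

[7] M. A. Mabrok, A. G. Kallapur, I. R. Petersen, and A. Lanzon, "Generalizing negative imaginary systems theory to include free body dynamics: Control of highly resonant structures with free body motion," *IEEE Trans. Automatic Control*, vol. 59, no. 10, pp. 2692–2707, 2014.

[8] K. Shi, N. Nikooienejad, I. R. Petersen, and S. O. R. Moheimani, "A negative imaginary approach to hybrid integrator-gain system control," arXiv:2209.01759, 2022.

[9] K. Shi, N. Nikooienejad, I. R. Petersen, and S. O. R. Moheimani, "Negative imaginary control using hybrid integrator-gain systems: Application to MEMS nanopositioner," arXiv:2310.15828, 2023.

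[10] K. Shi and I. R. Petersen, "Hybrid integrator-gain system based integral resonant controllers for negative imaginary systems," arXiv:2403.15140, 2024.

[11] K. Shi, D. Dadkhah, I. R. Petersen, and S. O. R. Moheimani, "Digital control of negative imaginary systems using discrete-time multi-HIGS: Application to a dual-stage MEMS force sensor," arXiv:2604.10176, 2026.

[12] S. Z. Khong, D. Zhao, and A. Lanzon, "Converse negative imaginary theorems," arXiv:2306.02016, 2023.

[13] S. H. Crandall, "The role of damping in vibration theory," *J. Sound and Vibration*, vol. 11, no. 1, pp. 3–18, 1970.

[14] T. J. Reid, "Free vibration and hysteretic damping," *J. Royal Aeronautical Society*, vol. 60, p. 283, 1956.

[15] C. Chen, D. Zhao, W. Chen, S. Z. Khong, and L. Qiu, "Phase of nonlinear systems," arXiv:2012.00692, 2020.

[16] S. van den Eijnden, C. Chen, K. Scheres, T. Chaffey, and A. Lanzon, "On phase in scaled graphs," arXiv:2504.21448, 2025.

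[17] P. P. Khargonekar and K. R. Poolla, "Uniformly optimal control of linear time-invariant plants: Nonlinear time-varying controllers," *Systems & Control Letters*, vol. 6, no. 5, pp. 303–308, 1986.

[18] A. Rantzer, "Minimax adaptive control for a finite set of linear systems," arXiv:2011.10814, 2020.

[19] O. Kjellqvist and A. Rantzer, "Output feedback minimax adaptive control," arXiv:2409.04115, 2024.

[20] A. Rantzer, "On minimax optimal dual control for fully actuated systems," arXiv:2511.22753, 2025.

[21] C. Gentile, "The robustness of the $p$-norm algorithms," *Machine Learning*, vol. 53, pp. 265–299, 2003.

[22] N. Cesa-Bianchi and G. Lugosi, "Potential-based algorithms in on-line prediction and game theory," *Machine Learning*, vol. 51, pp. 239–261, 2003.

[23] I. Daubechies, *Ten Lectures on Wavelets*. SIAM, 1992.

[24] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Automatic Control*, vol. 42, no. 6, pp. 819–830, 1997.

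[25] T. T. Georgiou and M. C. Smith, "Robustness analysis of nonlinear feedback systems: An input-output approach," *IEEE Trans. Automatic Control*, vol. 42, no. 9, pp. 1200–1221, 1997.

[26] L. H. Loomis, "A note on the Hilbert transform," *Bull. Amer. Math. Soc.*, vol. 52, pp. 1082–1086, 1946.

[27] K. Glover and D. McFarlane, "Robust stabilization of normalized coprime factor plant descriptions with $H_\infty$-bounded uncertainty," *IEEE Trans. Automatic Control*, vol. 34, no. 8, pp. 821–830, 1989.
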